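# The computational price of scenario tree modeling for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario tree should be accurate, small and computable. We show that these requirements conflict, and we determine by how much. The input is a finite tree with $T$ stages, and errors are measured by the nested distance. Suppose that some tree with given stagewise branching numbers, whose product is $K$, has error at most $\varepsilon$. For every constant $C$ there is a $c>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to find a tree of any shape with error at most $C\varepsilon$ and at most $T^{cT}K$ scenarios. This holds for order $2$ with the Euclidean norm in dimension three, and for order $1$ with the maximum norm in unbounded dimension. Conversely, for every $C>2$ a randomized forward construction attains error $C\varepsilon$ with $T^{O(T)}K$ scenarios in polynomial time. If the branching numbers have to be respected, the best error is NP-hard to approximate within a factor of order $T^{1/4}$ in the first setting and $T^{1/2}$ in the second.

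**Keywords** Stochastic programming · Multistage · Scenario tree · Scenario reduction · Nested distance · Hardness of approximation

**Mathematics Subject Classification** 90C15 · 68Q17

## 1 Introduction

Multistage stochastic programs describe decisions $x_1,\dots,x_T$ that are taken while an $\mathbb R^d$-valued process $\xi$ is being revealed. The linear model reads

$$
\min\Big\{\mathbb E\sum_{t=1}^T\langle q_t(\xi_t),x_t\rangle\ \Big|\ x_t\in X_t\text{ is }\mathcal F_t(\xi)\text{-measurable},\ \ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\Big\}. \tag{1}
$$

It is usually solved after $\xi$ has been replaced by a scenario tree, whose size determines the size of the resulting linear program.

Heitsch and Römisch [8] proposed to start from a large discrete process and to compress it, within a prescribed tolerance, by repeated scenario reduction [4]. They bound the $L_r$-error of a forward and a backward construction. The stability theorem of [10] also involves a distance of filtrations, for which these constructions prescribe no tolerance. Moreover, [8] leaves open how the tolerance should be divided among the stages. One question lies behind both points. *If a small tree represents both the distribution and the information of the input, can such a tree be found?*

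The nested distance of Pflug [14] makes the question precise. It measures both errors at once, and it bounds the change of the optimal value for convex Lipschitz objectives with deterministic constraints [15]. Several lines of work are relevant: (i) tree reduction with a filtration term [9], (ii) alternating minimization of the nested distance [11,12], which carries no guarantee relative to the best tree, and (iii) error rates for quantized and sampled trees under regularity assumptions [16]. For two stages the problem is one of clustering. Constant-factor algorithms are then available [19], and for order $1$ with the maximum norm every factor below $2$ is NP-hard [3]. We know of no earlier lower bound that grows with the horizon.

In this paper we show that the multistage problem behaves differently. To come within a constant factor $C>2$ of the error of the best tree with given branching numbers, a polynomial-time method needs $T^{\Theta(T)}$ times as many scenarios as these numbers allow, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound is the main result. It covers all choices of structure, values and probabilities, and hence every rule for dividing a tolerance. It already holds for three-dimensional processes and the Euclidean nested distance of order $2$. It is a worst-case statement about tree-structured inputs and sufficiently large $T$.

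The proof follows the mean distance between two input nodes that a tree has bundled together. We plant a hard matching problem at a branching point of the bundle. A tree that cannot solve this problem must stretch the bundle or use additional branches. A graph covering then makes the stretch permanent, and the procedure is repeated.

We use the gap theorems of Feige [5], Raz [18] and Petrank [13], Biggs's construction of graphs of large girth [2], and a variant of an embedding of Andoni, Naor and Neiman [1]. Large girth was used for the hardness of min-sum clustering in [3]. The sampling step of the upper bound comes from the theory of coresets [6]. Prabhu, Schwiegelshohn, Shyam and Waingarten [17] develop mass-preserving sampling and dual concentration for capacitated clustering, and we claim no novelty for these techniques.

Section 2 collects facts on distances and couplings, and Sect. 3 states the results. Section 4 contains the forward construction. The hard instances are built in Sect. 5 and analyzed in Sect. 6. Section 7 completes the lower bounds.

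## 2 Distances and scenario reduction

A *scenario tree* $P$ is a finite rooted tree with its root at stage $1$ and all leaves at stage $T$. Every node $u$ has a value $\xi_u\in\mathbb R^d$ and, unless it is a leaf, a distribution $P(\cdot|u)$ on its children. We use the same symbol for transitions over several stages. We write $P(u)$ for the probability of $u$ and $|P|$ for the number of leaves, or scenarios. Nodes of probability zero are omitted.

A tree has *branching* $b=(b_2,\dots,b_T)$ if every node of stage $t-1$ has at most $b_t$ children. We put $K(b):=\prod_t b_t$.

Let $\ell_r$ denote the $L_r$-minimal (Wasserstein) distance. For nodes $u$ of $P$ and $y$ of $Q$ at the same stage, the *nested distance* is defined recursively by

$$
\mathrm{nd}(u,y)^r:=|\xi_u-\xi_y|^r+\ell_r^r\big(P(\cdot|u),Q(\cdot|y)\big). \tag{2}
$$

Here $\ell_r$ refers to $\mathrm{nd}$ at the next stage, and the last term is absent for leaves. This is a pseudometric on subtrees of equal height, and it is computed by solving polynomially many transportation problems. Its value at the roots is denoted by $\mathrm{nd}(P,Q)$. We set

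$$
\varepsilon_b(P):=\min\{\mathrm{nd}(P,Q):Q\text{ has branching }b\}.
$$

The minimum exists by compactness.

The optimal plans in (2) define a Markov chain $(X_t,Y_t)$ of pairs of nodes with $\mathbb E\sum_t|\xi_{X_t}-\xi_{Y_t}|^r=\mathrm{nd}(P,Q)^r$. We need several copies $X^1,\dots,X^m$ of $X$ attached to the same $Y$. At every stage, first draw the next node of $Y$. Then draw the next nodes of the copies independently, each from its plan conditioned on the new node of $Y$. This chain can be started in any state $(y,u_1,\dots,u_m)$, and it has two properties.

**(N1)** Given the present state, the future of $X^j$ has law $P(\cdot|u_j)$ and that of $Y$ has law $Q(\cdot|y)$.

**(N2)** Given the path of $Y$, the copies are independent. For the chain started at the roots, the conditional law of $X_t^j$ depends only on $Y_t=y$. We denote it by $\rho_y$.

**Lemma 2.1** *Start in $(y,u_1,\dots,u_m)$, and let $(Y,X^1,\dots,X^m)$ be the state at a fixed later stage. For every $F\ge0$,*

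$$
\mathbb E\big[Q(Y|y)\,F(X^1,\dots,X^m)\big]\le\max_{x_2,\dots,x_m}\sum_{x_1}P(x_1|u_1)F(x_1,\dots,x_m).
$$

*Proof* By (N2) the left-hand side equals

$$
\sum_{y'}Q(y'|y)\sum_{x_2,\dots,x_m}\mathbb P(x_2,\dots,x_m|y')\sum_{x_1}\mathbb P(x_1,y')F(x_1,\dots,x_m).
$$

By (N1) we have $\mathbb P(x_1,y')\le P(x_1|u_1)$. □

We also use scenario reduction for a single stage. Let $\mu$ be a finitely supported distribution on a space with pseudometric $\varrho$, and let $k\ge1$. Local search [7] finds in polynomial time at most $k$ *centers* in the support of $\mu$ such that

$$
A:=\int\varrho(x,c(x))^r\,\mu(dx)\le\alpha_r\,\ell_r^r(\mu,\nu)\quad\text{for every }\nu\text{ with at most }k\text{ atoms}. \tag{3}
$$

Here $c(x)$ is a nearest center, every center is assigned to itself, and $\alpha_r$ depends only on $r$. It includes the factor $2^r$ for moving the atoms of $\nu$ into the support of $\mu$.

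## 3 Complexity of tree approximation

Input trees are listed explicitly and have rational data. The lower bounds hold in each of two settings.

**(S1)** $r=1$, the norm is the maximum norm, and $d$ is part of the input.

**(S2)** $r=2$, the norm is Euclidean, and $d=3$.

**Theorem 3.1** *Assume (S1) or (S2). For every $C\ge1$ there are $c>0$ and $T_0$ such that the following holds for every fixed $T\ge T_0$. Given a tree $P$ with $T$ stages, a vector $b$ and a rational number $\varepsilon^r>0$, it is NP-hard to distinguish between*

*(a) $\varepsilon_b(P)\le\varepsilon$, and*

*(b) $\mathrm{nd}(P,Q)>C\varepsilon$ for every tree $Q$ with $|Q|\le T^{cT}K(b)$.*

In particular, the least number of scenarios that meets a given tolerance is NP-hard to approximate within the factor $T^{cT}$, even if the tolerance may be exceeded by the factor $C$.

**Theorem 3.2** *Let $r\ge1$ be a fixed integer, and let $|\cdot|^r$ be computable in polynomial time on rational vectors. Given $P$, $b$ and $\delta\in(0,1]$, a randomized algorithm finds a reweighted subtree $Q$ of $P$ with branching $Lb$, where*

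$$
L=O\big((T/\delta)^{2r}\log(2T/\delta)\big),
$$

*such that $\mathrm{nd}(P,Q)\le(2+\delta)\,\varepsilon_b(P)$ with probability at least $3/4$. The running time is polynomial in the input size and $1/\delta$.*

Since the size and the error of a proposed tree can be checked in polynomial time, the two theorems combine as follows.

**Corollary 3.3** *Assume (S1) or (S2), $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $C>2$. Consider the factors $\Lambda$ for which a randomized polynomial-time algorithm finds, for all $T$-stage inputs $(P,b)$, a tree with error at most $C\varepsilon_b(P)$ and at most $\Lambda K(b)$ scenarios. Their infimum is $T^{\Theta(T)}$ as $T\to\infty$.*

If the branching numbers are prescribed, the price is paid in accuracy.

**Theorem 3.4** *Assume (S1) or (S2). There is a $c>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to distinguish $\varepsilon_b(P)\le\varepsilon$ from $\varepsilon_b(P)>c\,T^{1/(2r)}\varepsilon$.*

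Our definition allows siblings with equal values. They can be made distinct by perturbations that change all nested distances by at most $\varepsilon$. Hence the lower bounds also hold, with other constants, if every tree must carry the filtration generated by its values.

## 4 Generating scenario trees

Ordinary scenario reduction approximates the input. Our reduction step instead preserves the distance to an unknown optimal tree, so that its errors accumulate slowly.

Let $\mu$, $k$, $c(\cdot)$ and $A$ be as in (3). Put $a(x):=\varrho(x,c(x))^r$. Let $k_0\le k$ be the number of centers, and let $m_c$ be the mass assigned to the center $c$.

If $A=0$, set $\hat\mu:=\sum_cm_c\delta_c$. Otherwise draw $x_1,\dots,x_n$ independently from

$$
q(x):=\mu(x)\Big(\frac{a(x)}{2A}+\frac1{2k_0m_{c(x)}}\Big).
$$

With $w_i:=\mu(x_i)/(nq(x_i))$, $M_c:=\sum_{c(x_i)=c}w_i$ and $t_c:=\min\{1,m_c/M_c\}$, set

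$$
\hat\mu:=\sum_it_{c(x_i)}w_i\,\delta_{x_i}+\sum_c(m_c-t_cM_c)\,\delta_c. \tag{4}
$$

This distribution has at most $n+k$ atoms and gives every cluster its original mass. Moreover,

$$
w_i\,a(x_i)\le 2A/n,\qquad w_i\le 2k\,m_{c(x_i)}/n. \tag{5}
$$

**Lemma 4.1** *Let $\eta\in(0,1]$ and $n=\lceil C_r\eta^{-2r}\log(2/\eta)\rceil k$, where $C_r$ is sufficiently large. Every $\nu$ with at most $k$ atoms satisfies $\mathbb E\,\ell_r^r(\hat\mu,\nu)\le(1+\eta)\ell_r^r(\mu,\nu)$.*

*Proof* We may assume $A>0$. Write $\nu=\sum_{j\le k}\nu_j\delta_{y_j}$. For $\psi\in\mathbb R^k$ and $\lambda>0$ put $\phi^\lambda_\psi(x):=\min_j(\lambda\varrho(x,y_j)^r-\psi_j)$. Linear programming duality gives

$$
\lambda\,\ell_r^r(\mu',\nu)=\max_\psi\Big\{\int\phi_\psi^\lambda\,d\mu'+\sum_j\psi_j\nu_j\Big\}.
$$

Let $\theta:=\eta/6$. Choose $\Lambda=O(\theta^{1-r})$ with $(\alpha+\beta)^r\le(1+\theta)\alpha^r+\Lambda\beta^r$ for all $\alpha,\beta\ge0$, and define

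$$
h_\psi(x):=\phi_\psi^{1+\theta}(c(x)),\qquad g_\psi:=\max\{\phi_\psi^1-h_\psi,\,-2\Lambda a\}.
$$

The triangle inequality yields $\phi^1_\psi\le h_\psi+\Lambda a$ and $h_\psi\le\phi_\psi^{(1+\theta)^2}+2\Lambda a$. Hence $|g_\psi|\le2\Lambda a$ and $\phi_\psi^1\le h_\psi+g_\psi\le\phi_\psi^{(1+\theta)^2}$. The function $h_\psi$ is constant on clusters, and $g_\psi$ vanishes at the centers. Therefore

$$
\ell_r^r(\hat\mu,\nu)\le(1+\theta)^2\ell_r^r(\mu,\nu)+\sup_\psi\Big(\sum_iw_ig_\psi(x_i)-\int g_\psi\,d\mu\Big)+2\Lambda\sum_i(1-t_{c(x_i)})w_ia(x_i). \tag{6}
$$

We have $1-t_c\le(M_c/m_c-1)^+$. By (5), given $x_i$, the expectation of this quantity for $c=c(x_i)$ is at most $2k/n+\sqrt{2k/n}$. So the last term of (6) has expectation $O(\Lambda A\sqrt{k/n})$.

By symmetrization, the expected supremum is at most $2\,\mathbb E\sup_\psi\langle\sigma,v_\psi\rangle$, where $\sigma$ is a vector of independent signs and $v_\psi:=(w_ig_\psi(x_i))_{i\le n}$. By (5), the Euclidean norm of $v_\psi$ is at most $4\Lambda A/\sqrt n$.

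Fix the sample, and assign to each $x_i$ the least minimizing index in $\phi^1_\psi(x_i)$. Suppose that the assignments for two vectors $\psi$ use every index equally often. Summing the minimality inequalities shows that each assignment is minimizing for the other vector, so the two coincide. Thus there are at most $\binom{n+k}{k}\le(2en/k)^k$ assignments. The same bound holds for the centers and $\phi_\psi^{1+\theta}$.

Once both assignments are fixed, the two terms in the definition of $g_\psi(x_i)$ are affine in $\psi$. By the Sauer–Shelah lemma, there are at most $(en/k)^k$ patterns of which term is larger. Hence all $v_\psi$ lie in a union of at most $(2en/k)^{3k}$ subspaces of dimension at most $k+1$.

The orthogonal projection $\Pi$ onto such a subspace satisfies $\mathbb E\exp(\|\Pi\sigma\|^2/4)\le2^{(k+1)/2}$, by comparison with a Gaussian vector. Consequently the expected supremum is $O\big(\Lambda A\sqrt{(k/n)\log(en/k)}\big)$. The claim now follows from (3), (6) and $(1+\theta)^2\le1+\eta/2$. □

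**Algorithm 4.2** (*Forward tree construction*). Let $\eta:=\delta/(4T)$.

**Step 1:** *Compute the nested distances between all siblings of $P$. Retain the root.*

**Step t** ($t=2,\dots,T$)**:** *For every retained node $u$ of stage $t-1$, apply (4) with $\mu=P(\cdot|u)$, $\varrho=\mathrm{nd}$, $k=b_t$ and $n$ as in Lemma 4.1. Retain the atoms of $\hat\mu$, with their new weights, as the children of $u$.*

*Proof of Theorem 3.2* Let $Q^*$ attain $\varepsilon_b(P)$. Let $\hat Q_u$ be the random tree that the algorithm builds below a node $u$ of stage $t$. We claim that

$$
\mathbb E\,\mathrm{nd}(\hat Q_u,y)^r\le(1+\eta)^{T-t}\,\mathrm{nd}(u,y)^r
$$

for every node $y$ of $Q^*$ at that stage. This is clear for $t=T$. For $t<T$, condition on $\hat\mu$ and couple the children by an optimal plan between $\hat\mu$ and $Q^*(\cdot|y)$. Apply the induction hypothesis to each pair of children, and then apply Lemma 4.1.

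At the root we obtain $\mathbb E\,\mathrm{nd}(\hat Q,Q^*)\le(1+\delta/2)\varepsilon_b(P)$. By Markov's inequality and the triangle inequality, $\mathrm{nd}(P,\hat Q)\le(2+\delta)\varepsilon_b(P)$ with probability at least $\delta/4$. We return the best of $\lceil8/\delta\rceil$ independent runs. Each run treats every node of $P$ at most once. □

## 5 Generating hard instances

A *matching system* is a set $H\subseteq[k]^D$ with $k\ge2$ and $D\ge3$. Its *classes* are the sets $\{e\in H:e_c=a\}$, for *colours* $c\in[D]$ and *labels* $a\in[k]$. A *packing* is a function $x:H\to\mathbb R_+$ whose sum over each class is at most $1$. It is *perfect* if all these sums equal $1$. A *perfect matching* is a subset of $H$ that meets each class exactly once.

The construction takes as data a system $H$ whose classes have size at most $s$, where $s\ge2$, and a perfect packing $w$. Its parameters are positive integers $R$ and $J$ and rational probabilities $p$ and $f$. We put $g:=100J$.

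### 5.1 A tower of graphs

We define bipartite graphs $G_0,\dots,G_R$ with sides $U_i$ and $W_i$. The graph $G_i$ has maximal degree at most $s^i$ and no cycle of length at most $g$. Thus every connected subgraph with at most $g$ edges is a tree. Some components are declared *frozen*.

The graph $G_0$ is a single unfrozen edge. A *round* transforms $G_i$ into $G_{i+1}$ in three steps.

**Seed.** Greedily give the vertices *tags* from a set of size $gs^{ig}+1$, so that distinct vertices at distance at most $g$ have different tags. A *seed* consists of the following independent choices:

- one of the two sides, chosen uniformly;
- a stop signal, present with probability $f$;
- for each tag, a mark, present with probability $p$, and a uniform colour in $[D]$.

By repeating outcomes we regard the seed as uniform on a finite set $\Omega_i$. Take one copy of $G_i$ for every $\omega\in\Omega_i$. Frozen components stay frozen, and a stop signal freezes the whole copy.

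A vertex is *special* if it is unfrozen, lies on the chosen side and has a marked tag. Otherwise it is *ordinary*. An edge at a special vertex receives the colour of the tag of its other endpoint.

**Splitting.** Replace an ordinary vertex $x$ by the vertices $(x,a)$, $a\in[k]$, and a special vertex $z$ by the vertices $(z,e)$, $e\in H$. An edge $xx'$ between ordinary vertices becomes the edges $(x,a)(x',a)$. An edge $zx$ of colour $c$ becomes the edges $(z,e)(x,e_c)$. Degrees grow by a factor of at most $s$.

**Covering.** Give the edges symbols from $[s^{i+1}]$ so that adjacent edges have different symbols. This is possible in a bipartite graph. Call a word in these symbols *reduced* if its neighbouring letters differ.

Let $\Gamma_i$ be the symmetric group on the reduced words of length at most $g$, including the empty word. Let $\sigma_j\in\Gamma_i$ be the involution that deletes a final letter $j$, and otherwise appends $j$ if there is room. No nonempty reduced word of length at most $g$ in the $\sigma_j$ has product $1$, since it moves the empty word (cf. [2]).

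Replace every vertex $x$ by the vertices $(x,\gamma)$, $\gamma\in\Gamma_i$. An edge $xx'$ with symbol $j$ becomes the edges $(x,\gamma)(x',\gamma\sigma_j)$. In frozen components we use the edges $(x,\gamma)(x',\gamma)$ instead. The resulting graph is $G_{i+1}$. A short cycle in an unfrozen component would give a reduced word with product $1$, and frozen components are copies of components of $G_i$.

Let $M:=|V(G_R)|+M_0$, where $M_0\ge g$ is a constant chosen later. From now on $\varrho$ denotes the graph distance within a component, and $\varrho:=M$ between components. Forgetting the coordinates added in a round maps edges to edges. Hence **distances never decrease when we pass from two vertices to vertices lying over them.**

### 5.2 The input tree

The tree $P$ has three stages for each round. Its root is the vertex of $U_0$, and its nodes after $i$ rounds are vertices of $U_i$. A node first draws a uniform seed. It then draws a uniform label if it is ordinary, and $e\in H$ with probability $w(e)/k$ if it is special. Finally it draws a uniform element of $\Gamma_i$. Put

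$$
k_i:=|\Omega_i|\,k\,|\Gamma_i|,\qquad K_i:=k_0\cdots k_{i-1}.
$$

Every transition through this round has probability at most $1/k_i$, and $K_R\le|V(G_R)|$.

All values up to stage $3R+1$ are zero. The next stage encodes the metric.

**Lemma 5.1** *Under (S1) or (S2) one can compute, in time polynomial in $M$, numbers $\varepsilon^r$ and $N$ and distributions $\mu_x$, $x\in V(G_R)$, with at most $N$ atoms, such that*

*(i) $\ell_r^r(\mu_x,\mu_{x'})\le\varepsilon^r$ if $x$ and $x'$ are adjacent,*

*(ii) $\ell_r^r(\mu_x,\mu_{x'})\ge\varepsilon^r\varrho(x,x')/2$ for all $x,x'$,*

*(iii) every $\nu$ with $\ell_r^r(\mu_x,\nu)\le M\varepsilon^r$ has at least $N/2$ atoms.*

*Proof* Under (S1) take $\varepsilon=N=1$, and let $\mu_x$ be the unit mass at the vector $(\varrho(x,x'))_{x'}$.

Under (S2) we adapt the construction of [1]. Place the $j$-th vertex at $v_j:=(j,j^2,j^3)$ and draw the edges as segments. Let $\Theta:=72^2M^{13}$. Divide an edge of squared length $\lambda$ into $\Theta\lambda$ equal steps, so that the squared step lengths along each edge sum to $1/\Theta$. Let $\mathcal S$ be the set of all division points, including the vertices.

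Put $N:=4(|\mathcal S|+1)$ and $\varepsilon^2:=1/(N\Theta)$. Let $\mu_x$ give mass $1/N$ to each point of $\mathcal S$, to each padding point $(-j,0,0)$, $j=1,\dots,3N/4$, and once more to the position of $x$. Shifting mass by one step along an edge proves (i).

For (ii), extend $F:=\varrho(x,\cdot)$ from the vertices to the edges, constant on the two outer quarters and affine in between. Set $F:=0$ at the padding points. We claim that all atoms $a,a'$ satisfy

$$
|F(a)-F(a')|\le2\Theta|a-a'|^2. \tag{7}
$$

If they are $m$ steps apart on one edge, the left side is at most $2m/(\Theta\lambda)$ and the right side equals $2m^2/(\Theta\lambda)$. If one of them is a padding point, (7) follows from $0\le F\le M$.

Otherwise, barycentric coordinates give $a-a'=\sum_j\alpha_jv_j$ with $\sum_j\alpha_j=0$ and at most four nonzero terms. Cramer's rule for the integer Vandermonde matrix yields $\max_j|\alpha_j|\le18M^6|a-a'|$. If $\max_j|\alpha_j|\ge1/4$, the right side of (7) therefore exceeds $M$. If not, both points lie in outer quarters at a common vertex, and the left side is zero.

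Integrating (7) against a transport plan gives $\varrho(x,x')/N\le2\Theta\,\ell_2^2(\mu_x,\mu_{x'})$, which is (ii).

Finally, if $\nu$ has fewer than $N/2$ atoms, at least $N/4$ padding points are at distance at least $1/2$ from its support. Then $\ell_2^2(\mu_x,\nu)\ge1/16>M\varepsilon^2$. □

We let the children of $x\in U_R$ be distributed according to $\mu_x$. For a given $T$ we take $R:=\lfloor(T-2)/3\rfloor$ and append at most two stages with a single child of value zero. The branching vector is

$$
b:=(|\Omega_0|,k,|\Gamma_0|,\ \dots,\ |\Omega_{R-1}|,k,|\Gamma_{R-1}|,\ N),
$$

followed by ones for the appended stages. Thus $K(b)=K_RN$. If all parameters other than $k$ and $H$ are fixed, the construction takes time polynomial in $|H|$.

**Proposition 5.2** *If $H$ has a perfect matching, then $\varepsilon_b(P)\le\varepsilon$.*

*Proof* Define $Q^*$ in the same way as $P$, but on the sides $W_i$, and let a special node draw $e$ uniformly from the perfect matching. This tree has branching $b$.

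We couple the two trees so that their nodes are always adjacent. They draw the same seed. If both nodes are ordinary, they draw the same label. If one is special and the edge has colour $c$, the special node draws $e$ and the other takes the label $e_c$, which is uniform in both cases. In the covering step they take the endpoints of a uniformly chosen lift of their edge. Lemma 5.1(i) bounds the cost of the remaining stages by $\varepsilon^r$. □

## 6 Bounds on the spread of a tree

Let $Q$ be an arbitrary tree with $T$ stages, coupled with $P$ as in Sect. 2. From now on $X_i$ and $Y_i$ denote the nodes after $i$ *rounds*, and $X'$ is a second copy of $X$. Let $\nu_y$ be the law of the value of the child of a node $y$ after $R$ rounds. For a node $y$ after $i$ rounds define

$$
Z(y):=\varepsilon^{-r}\,\mathbb E\big[\ell_r^r(\mu_{X_R},\nu_{Y_R})\,\big|\,Y_i=y\big],\qquad S(y):=\mathbb E\big[\varrho(X_i,X_i')\,\big|\,Y_i=y\big].
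$$

We call $S(y)$ the *spread* of $y$. For $i<R$ its expected growth

$$
\Delta(y):=\mathbb E[S(Y_{i+1})|Y_i=y]-S(y)
$$

is nonnegative, since distances never decrease. The process $Z(Y_i)$ is a martingale. Lemma 5.1(ii), the triangle inequality and $r\le2$ give

$$
S(y)\le\mathbb E[\varrho(X_R,X_R')|Y_i=y]\le8Z(y),\qquad \mathbb E Z(Y_i)\le\big(\mathrm{nd}(P,Q)/\varepsilon\big)^r. \tag{8}
$$

When we run one round from a state $(y,u_1,\dots,u_m)$, we write $X^1,\dots,X^m$ for the resulting nodes and put

$$
h:=\sum_{j<l}\big(\varrho(X^j,X^l)-\varrho(u_j,u_l)\big).
$$

Every summand is a nonnegative integer. If $m=2$ and $u_1,u_2$ are drawn independently from $\rho_y$, then $\mathbb Eh=\Delta(y)$.

A *star* $(z;u_1,\dots,u_m)$ consists of vertices $u_j\in U_i$ and a vertex $z$ such that the geodesics from $z$ to the $u_j$ have lengths $l_j\le4J$ and meet only in $z$. These geodesics are the *legs*. Legs of length zero are allowed.

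**Lemma 6.1** *If $S(y)\le J$, some ball $B$ of radius $2J$ has $\rho_y(B)\ge1/2$. It contains a star $(z;u_1,u_2,u_3)$ with at most $6J$ edges for which $\mathbb Eh\le12\Delta(y)$.*

*Proof* Some vertex has mean distance at most $J$ from $\rho_y$, and Markov's inequality gives the ball. Draw three vertices independently from $\rho_y(\cdot|B)$, whose density with respect to $\rho_y$ is at most $2$. The average of $\mathbb Eh$ is at most $3\cdot4\,\Delta(y)$, so some triple satisfies this bound. Since $B$ induces a tree, we may take the median of the triple as $z$. □

A star is *active* for a seed if $z$ is its only special vertex and, in addition, either some leg has length zero or every colour occurs on the first edge of some leg. The next lemma extracts a packing from a tree that does not stretch an active star.

**Lemma 6.2** *Let a star with $m\ge3$ legs be active for $\omega\in\Omega_i$. Start after the seed stage in $(y',(u_1,\omega),\dots,(u_m,\omega))$, and let $\varphi:=\mathbb P(h>0)$. There is a packing $x$ with $\sum_ex(e)\ge(1-\varphi)k$ such that*

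$$
Q(\mathcal A|y')\le4\varphi+\frac{\lambda|\mathcal A|}{k|\Gamma_i|}+\frac1k\sum_e\big(x(e)-\lambda\big)^+ \tag{9}
$$

*for every $\lambda>0$ and every set $\mathcal A$ of descendants of $y'$ at the end of the round.*

*Proof* After the splitting stage there is at most one $e\in H$ such that, for every $j$, the vertex $(z,e)$ is joined to the $j$-th copy by a path lying over the $j$-th leg. Indeed, a leg with first colour $c$ forces $e_c$ to equal the label of that copy, and a leg of length zero determines $e$. Call this element $\mathsf e$ when it exists, and put $x(e):=k\,\mathbb P(\mathsf e=e)$. By (N1), each copy draws a uniform label or draws from $w/k$. Hence $x$ is a packing.

Suppose $h=0$. The geodesics between any three copies then form a tree, whose median has distance $l_j$ from each of these copies $X^j$. The median is determined by any two of the three copies. In particular, the median $\zeta$ of $X^1,X^2,X^j$ does not depend on $j\ge3$.

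The geodesic from $X^j$ to $X^l$ projects onto the unique geodesic from $u_j$ to $u_l$. So $\zeta$ is joined to each $X^j$ by a path over the $j$-th leg. Thus $\mathsf e$ exists and $\zeta=(z,\omega,\mathsf e,\gamma)$ for some $\gamma$. This proves $\sum_ex(e)\ge(1-\varphi)k$.

Only one path over the first leg starts at a given vertex $(z,\omega,e,\gamma)$. Moreover, $\mathsf e$ is determined before $X^1$ draws its uniform element of $\Gamma_i$. Therefore

$$
\mathbb P\big(h=0,\ \zeta=(z,\omega,e,\gamma)\big)\le\frac{x(e)}{k|\Gamma_i|}. \tag{10}
$$

Next, add copies $\tilde X^1,\tilde X^2$ started at $(u_1,\omega)$ and $(u_2,\omega)$. The triples $(X^1,X^2,X^3)$, $(\tilde X^1,X^2,X^3)$ and $(\tilde X^1,\tilde X^2,X^3)$ have the same law. With probability at least $1-3\varphi$, none of their distances increases, and then they have the same median.

On this event the vertices determined by $(X^1,X^2)$ and by $(\tilde X^1,\tilde X^2)$ coincide. Given $Y_{i+1}$, these two vertices are independent and identically distributed. Their most likely value $\hat\zeta(Y_{i+1})$ therefore satisfies

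$$
\mathbb P\big(h=0,\ \zeta=\hat\zeta(Y_{i+1})\big)\ge1-4\varphi.
$$

Now sum (10) over the at most $|\mathcal A|$ vertices in $\hat\zeta(\mathcal A)$, using $x(e)\le\lambda+(x(e)-\lambda)^+$. This gives (9). □

A tree with free structure can save branches in one round and spend them in another. To keep account of this, we define

$$
I(y):=-\log\big(K_iQ(y)\big),\qquad \iota:=I(Y_{i+1})-I(Y_i)=-\log\big(k_iQ(Y_{i+1}|Y_i)\big).
$$

The negative part $\iota^-$ measures the savings. Large savings force the spread to grow.

**Lemma 6.3** *If $y$ is a node after $i<R$ rounds and $S(y)\le J$, then*

$$
\mathbb E[\iota^-|Y_i=y]\le6J+(4Jp)^2\log s+48(i+1)\,\Delta(y)\log s.
$$

*Proof* Start from the star of Lemma 6.1, whose pairwise distances are at most $4J$. By (N1), this choice does not affect the law of $\iota$. Let $n_j$ be the number of special vertices other than $z$ on the $j$-th leg, for the seed of $X^1$, and let $n_*:=\min_jn_j$. The marks on the star are independent, so $\mathbb En_*\le\mathbb E[n_1n_2]\le(4Jp)^2$.

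Put $\bar s:=s^{i+1}$ and $\beta:=4\log\bar s$. We estimate the expectation of

$$
\exp(-\iota-n_*\log s-\beta h)\le Q(Y_{i+1}|y)\,(F_0+F_1+F_2+F_3),
$$

where

$$
F_0:=k_ie^{-\beta h}\,\mathbf 1_{\{h>4J\}},\qquad F_j:=k_is^{-n_j}e^{-\beta h}\,\mathbf 1_{\{h\le4J\}}\quad(j=1,2,3).
$$

We use Lemma 2.1 and the bound $P(x_1|u_1)\le1/k_i$. Fix $x_2$ and $x_3$.

If $x_1$ and $x_2$ lie in different components, then $h\ge M-4J\ge k_i$, so $F_0\le1$. Otherwise $h>4J$ implies $\varrho(x_1,x_2)\le2h$, which leaves at most $\bar s^{2h+1}$ vertices $x_1$ for each value of $h$. Thus $F_0$ contributes at most $1+\sum_{h\ge1}\bar s^{1-2h}\le2$.

Now let $h\le4J$. Then all three seeds agree and the three geodesics form a tree. The geodesic from $x_2$ to $x_3$ projects to a walk that passes through $z$. Let $z'$ be its first vertex over $z$. Then $\varrho(x_2,z')\ge l_2$ and $\varrho(x_3,z')\ge l_3$. Since $z'$ lies on the geodesic from $x_1$ to $x_2$ or on that from $x_1$ to $x_3$, we get $\varrho(z',x_1)\le l_1+h$.

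A path from $z'$ to $x_1$ of length $l_1+h'$, $0\le h'\le h$, projects to a walk that traverses all edges of the first leg in the outward direction. Select one such traversal for each edge. There are at most $2^{l_1+h'}$ choices for the positions of these steps. Each selected step has one possible lift if it enters an ordinary vertex, and at most $s$ lifts if it enters a special vertex. Each other step has at most $\bar s$ possibilities.

So there are at most $(h+1)2^{4J}(2\bar s)^hs^{n_1}$ vertices $x_1$ for each value of $h$. Hence $F_1$ contributes at most $2^{4J}\sum_h(h+1)4^{-h}\le2\cdot2^{4J}$. By symmetry the same holds for $F_2$ and $F_3$.

Jensen's inequality now gives

$$
\mathbb E(-\iota-n_*\log s-\beta h)^+\le\log(3+6\cdot2^{4J})\le6J.
$$

Inserting the bounds for $\mathbb En_*$ and $\mathbb Eh$ proves the lemma. □

The stop signals prevent a tree from postponing its savings to the last rounds. Let $|Q_y|$ be the number of scenarios through $y$.

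**Lemma 6.4** *If $y$ is a node after $i$ rounds and $Z(y)\le fM/18$, then $K_i|Q_y|\ge fK(b)/4$.*

*Proof* Condition on $Y_i=y$. Let $\mathcal E$ be the event that the next seed of $X$ has a stop signal, or the sure event if $i=R$. For $i<R$, the descendants in $U_R$ that a given vertex of $U_i$ reaches on $\mathcal E$ lie in different components, and each has probability $K_i/K_R$. Hence, for every component of $G_R$, the probability that $\mathcal E$ occurs and $X_R$ lies in it is at most $K_i/K_R$. For $i=R$ this bound is trivial.

Let $\mathcal L$ be the set of descendants $y'$ of $y$ after $R$ rounds with $Z(y')\le M$. Consider the event that $\mathcal E$ occurs, $Y_R\in\mathcal L$, and $X_R$ and $X'_R$ lie in the same component. By (8) and Markov's inequality, its probability is at least $f-9Z(y)/M\ge f/2$. By (N2) and the preceding paragraph, each $y'\in\mathcal L$ contributes at most $K_i/K_R$ to it.

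Thus $|\mathcal L|\ge fK_R/(2K_i)$. By Lemma 5.1(iii), every node of $\mathcal L$ has at least $N/2$ children. □

## 7 Lower bounds

### 7.1 Prescribed branching

We use the following result of Petrank [13]. There are constants $s$ and $\theta\in(0,1/2]$ such that, for $H\subseteq[k]^3$ with classes of size at most $s$, it is NP-hard to distinguish between two cases:

- $H$ has a perfect matching;
- every subset of $H$ that meets each class at most once has at most $(1-\theta)k$ elements.

*Proof of Theorem 3.4* Compute a perfect packing of $H$ by linear programming. If there is none, $H$ has no perfect matching, and we replace it by $\{111,122,212,221\}$ with $w\equiv1/2$, which belongs to the second case. Apply Sect. 5 with

$$
J:=\lfloor\sqrt{\theta R}/145\rfloor,\qquad p:=1/(12J),\qquad f:=0,\qquad M_0:=g.
$$

In the first case, Proposition 5.2 gives $\varepsilon_b(P)\le\varepsilon$.

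In the second case, let $Q$ have branching $b$, and let $y$ be a node after $i<R$ rounds with $S(y)\le J$. Take the star of Lemma 6.1. It is active for the seed of $X^1$ with probability at least

$$
\frac p2\,(1-6Jp)\,\frac29=\frac p{18}.
$$

Condition on a state after the seed stage in which this happens. If the three seeds are not all equal, then $h>0$. Otherwise apply (9) with $\lambda=1/2$ to the set of all descendants, which has at most $k|\Gamma_i|$ elements. The elements with $x(e)>1/2$ meet each class at most once. Therefore

$$
1\le4\varphi+\frac12+\frac{1-\theta}2,
$$

that is, $\varphi\ge\theta/8$. Altogether $12\Delta(y)\ge\theta p/144$, so $\Delta(y)\ge\theta/(144^2J)$.

Suppose that $\mathbb ES(Y_R)\le J/2$. Then $\mathbb P(S(Y_i)\le J)\ge1/2$ for every $i$. Summing over the rounds gives

$$
\mathbb ES(Y_R)\ge\frac{\theta R}{2\cdot144^2J}>\frac J2,
$$

a contradiction. Hence (8) yields $(\mathrm{nd}(P,Q)/\varepsilon)^r>J/16$, and $J$ is of order $\sqrt T$. □

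### 7.2 Free structure

We now need matching systems whose nearly perfect packings are very fractional in the negative case.

Feige [5] showed that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fixed positive fraction of the clauses. We call the latter *negative*. This holds when every clause has three distinct variables and every variable occurs in exactly five clauses.

Raz's theorem [18] states that, for a two-prover game with bounded answer sets and value bounded away from $1$, the value of the $n$-fold parallel repetition decreases exponentially in $n$.

**Lemma 7.1** *There is a $\kappa\in(0,1]$ with the following property for every sufficiently large fixed $n$ and $\lambda:=e^{-\kappa n}$. From such a formula one can compute in polynomial time a matching system with $D=30^n+1$ and $s=9^n$, and a perfect packing $w\le2^{-n}$. If the formula is satisfiable, the system has a perfect matching. If it is negative, every packing $x$ with $\sum_ex(e)\ge(1-\lambda/16)k$ satisfies*

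$$
\sum_{e:\,x(e)>\lambda}x(e)\le\frac{3k}4. \tag{11}
$$

*Proof* Join three copies of every clause to five copies of each of its variables. This gives a $15$-regular bipartite graph with equal sides. In the associated game a uniform edge is drawn. Its left endpoint names a satisfying assignment of its clause, its right endpoint names a value of its variable, and they win if the answers agree.

The $n$-fold repetition is played on a $15^n$-regular bipartite graph. Let $k$ be its number of vertices. An edge $vv'$ is won if $\pi_{vv'}(\alpha)=\beta$, where $\alpha$ and $\beta\in\{0,1\}^n$ are the answers and $\pi_{vv'}$ is restriction to the variables of $v'$. By Raz's theorem, for a suitable $\kappa$ the value is at most $\lambda/8$ for negative formulas and large $n$.

Let $H$ be the set of pairs (vertex, answer). We specify each colour as a partition of $H$ into $k$ classes. The first colour partitions $H$ by vertices. Next, decompose the graph into $15^n$ perfect matchings. For each of them and each $\beta\in\{0,1\}^n$ there is one colour. For every edge $vv'$ of that matching it has the class

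$$
\{(v,\alpha):\pi_{vv'}(\alpha)=\beta\}\cup\{(v',\beta'):\beta'\ne\beta\}, \tag{12}
$$

and the complement of this class among the pairs belonging to $v$ or $v'$. Any two elements are separated by some colour, so $H$ embeds in $[k]^D$. All classes have size at most $7^n+2^n\le9^n$.

Put $w(v',\beta):=2^{-n}$. Put $w(v,\alpha):=4^{-n}$ if $\alpha$ makes an odd number of literals true in each of the $n$ clauses, and $w(v,\alpha):=0$ otherwise. Under these weights every $\pi_{vv'}(\alpha)$ is uniform, so $w$ is a perfect packing. A satisfying assignment selects one answer at each vertex, and these pairs form a perfect matching.

Now let the formula be negative, and let $x$ be as in the statement. The *deficit* of a vertex is $1$ minus the total weight of its answers. The deficits sum to at most $\lambda k/16$. So at most a quarter of the right vertices have deficit greater than $\lambda/2$.

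Call a left vertex *heavy* if it has an answer $\alpha$ with $x(v,\alpha)>\lambda$, and let it name such an answer. Let each right vertex $v'$ name $\beta$ with probability at least $x(v',\beta)$. If $v$ is heavy and $v'$ has deficit at most $\lambda/2$, the constraint for (12) gives $x(v',\pi_{vv'}(\alpha))\ge\lambda/2$.

If a fraction $\vartheta$ of the left vertices is heavy, this strategy wins with probability at least $(\vartheta-1/4)\lambda/2$. Hence $\vartheta\le1/2$. The left side of (11) is therefore at most $k/4+k/2$. □

We apply Sect. 5 to this system, with $f:=1/(100R)$ and $p\le1/(4J)$. Put

$$
m:=2D^2,\qquad \eta:=\frac1{2m^2},\qquad \Delta_*:=\frac{\lambda p\,\eta^{4J}}{5120\,m^2}.
$$

A node $y$ is *diffuse* if $S(y)\le J$ and the unfrozen vertices $u$ with $\rho_y(u)\le\eta^{2J+1}/4$ carry $\rho_y$-mass at least $3/4$. Such a node must let its spread grow or use many additional branches.

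**Lemma 7.2** *Let the formula be negative and $\lambda\le1/4$. If $y$ is a diffuse node after $i<R$ rounds and $\Delta(y)\le\Delta_*$, then*

$$
\mathbb E[\iota^+|Y_i=y]\ge\frac p{80}\log\frac p{320\lambda}.
$$

*Proof* Restrict $\rho_y$ to the vertices in the definition of diffuseness that lie in the ball of Lemma 6.1. This leaves mass at least $1/4$. Root the ball at its center. Descend to a child as long as some child subtree carries more than the fraction $\eta$ of the mass of the current subtree.

We stop at a vertex $z$ whose subtree has mass at least $\eta^{2J}/4$. Each of its child subtrees, and also $z$ itself, carries at most the fraction $\eta$ of this mass.

Draw $m$ vertices independently from the normalized mass of the subtree. With probability at least $1-\eta m(m+1)/2\ge1/2$, they lie in $m$ different child subtrees. Averaging over such tuples, we find a star $(z;u_1,\dots,u_m)$ with legs of length between $1$ and $2J$ and

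$$
\mathbb Eh\le16m^2\eta^{-4J}\Delta(y)\le\lambda p/320. \tag{13}
$$

Call a leg *clean* if none of its vertices other than $z$ has a marked tag. The legs are clean independently, each with probability at least $1/2$. The probability that some colour is missing on the first edges of the clean legs is at most $D(1-1/(2D))^m\le1/2$. Hence, with probability at least $(1-f)p/4\ge p/5$, the clean legs form an active star for the seed of $X^1$.

Let $y'$ be the node of $Q$ after the seed stage. We discard two events, each of probability at most $p/20$.

1. Given the state after the seed stage, the probability of $h>0$ exceeds $\lambda/16$. This is bounded by (13) and Markov's inequality. Outside this event all seeds agree.
2. The seeds of $X^1$ and $X^2$ agree, and $Q(y'|y)>20/(p|\Omega_i|)$. This is bounded by Markov's inequality and Lemma 2.1, with $F$ equal to $|\Omega_i|$ times the indicator of agreement.

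An event of probability at least $p/10$ remains. On it, apply Lemma 6.2 to the clean legs, with $\varphi\le\lambda/16$ and

$$
\mathcal A:=\{y'':Q(y''|y')>16\lambda/(k|\Gamma_i|)\}.
$$

Since $|\mathcal A|\le k|\Gamma_i|/(16\lambda)$, (9) and (11) give

$$
Q(\mathcal A|y')\le\frac\lambda4+\frac1{16}+\frac34\le\frac78.
$$

Outside $\mathcal A$ we have $k_iQ(y''|y)\le320\lambda/p$. Thus $\iota\ge\log(p/(320\lambda))$ with probability at least $p/80$. □

*Proof of Theorem 3.1* We first fix the parameters. Put

$$
J:=\lceil800C^2\rceil,\quad p:=\lceil15000J^2/\kappa\rceil^{-1},\quad a:=\kappa p/200,\quad q:=\lceil1000J/a\rceil,\quad \Lambda:=\lceil150J/a\rceil.
$$

These numbers depend only on $C$. Let $R_0:=\lfloor R/\Lambda^q\rfloor$ and $n:=\lfloor c_1\log R\rfloor$. Both $1/\Delta_*$ and $\eta^{-(2J+1)}$ are of the form $e^{O(n)}$. We choose $c_1=c_1(C)>0$ so small that, for large $R$, both are at most $\sqrt R$. Throughout, $R$ is sufficiently large in terms of $C$, and $M_0$ is sufficiently large in terms of $C$ and $R$.

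For fixed $T$ the reduction takes polynomial time. For a satisfiable formula, Proposition 5.2 gives (a). Let the formula be negative, and suppose that

$$
\mathrm{nd}(P,Q)\le C\varepsilon,\qquad |Q|\le e^{\Phi}K(b),\qquad\text{where }\Phi:=anR_0/20.
$$

We derive a contradiction. Since $\Phi\ge cT\log T$ for some $c=c(C)>0$, this proves (b).

*Step 1: an upper bound on $I$.* The process $\mathcal M_i:=|Q_{Y_i}|/Q(Y_i)$ is a martingale with mean $|Q|$, because $|Q_y|$ is the sum of the corresponding numbers for the children of $y$. We always have $I(Y_i)\le\log\mathcal M_i$. If $Z(Y_i)\le fM/18$, Lemma 6.4 gives the better bound

$$
I(Y_i)\le\log\frac{\mathcal M_i}{K(b)}+\log(400R). \tag{14}
$$

For a stopping time $\tau$ we have $\mathbb P(Z(Y_\tau)>fM/18)\le18C^2/(fM)$. Also, $\log K(b)=O(\log M)$. Jensen's inequality and the choice of $M_0$ therefore give

$$
\mathbb EI(Y_\tau)\le\Phi+\log(400R)+1. \tag{15}
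$$

*Step 2: a block with little growth.* By (8), $\mathbb ES(Y_i)$ is nondecreasing and at most $J$. Hence there is a $j<q$ such that $i_0:=\Lambda^jR_0$ and $i_1:=\Lambda i_0$ satisfy

$$
\mathbb ES(Y_{i_1})-\mathbb ES(Y_{i_0})\le a/1000. \tag{16}
$$

Apply Lemma 2.1 from the roots to two copies after $i_0$ rounds, with $F=K_{i_0}e^{-\beta\varrho}$ and $\beta=2i_0\log s$. At most $s^{i_0l}$ vertices of a component have distance $l$ from a given vertex. All other components together contribute at most $K_{i_0}e^{-\beta M}\le1$. Thus

$$
\mathbb E\exp\big(-I(Y_{i_0})-\beta\varrho(X_{i_0},X'_{i_0})\big)\le3.
$$

By Jensen's inequality,

$$
\mathbb EI(Y_{i_0})\ge-\log3-\beta J\ge-6Jni_0\ge-0.04\,ani_1. \tag{17}
$$

*Step 3: most nodes are diffuse.* Let $\tau$ be the first $i\in[i_0,i_1)$ for which $Y_i$ is not diffuse, and let $\tau:=i_1$ if there is none.

Let $\mathcal B$ be the event that $X$ is ever frozen, or is special in fewer than $pi_0/4$ of the first $i_0$ rounds. Freezing has probability at most $1/100$. In each round, independently with probability $p/2$, the side of $X$ is chosen and its tag is marked. So $\mathbb P(\mathcal B)\le1/50$ for large $R$.

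By Doob's maximal inequality, with probability at least $0.9$ we have for all $i$

$$
Z(Y_i)\le J/8,\qquad \mathcal M_i\le100|Q|,\qquad \mathbb P(\mathcal B|Y_i)\le1/4.
$$

On this event $S(Y_i)\le J$. Moreover, (14) gives $I(Y_i)\le\Phi+\log(40000R)$, since $J/8\le fM/18$.

Let $i\ge i_0$, and let $u\in U_i$ have been special at least $pi_0/4$ times. Since $w\le2^{-n}$, we have $P(u)\le2^{-npR_0/4}/K_i$. Using $\Phi\le npR_0/4000$, we obtain for large $R$

$$
\rho_{Y_i}(u)\le\frac{P(u)}{Q(Y_i)}\le40000R\,e^{\Phi}\,2^{-npR_0/4}\le\frac1{4R}\le\frac{\eta^{2J+1}}4.
$$

Thus $Y_i$ is diffuse. We conclude that $\mathbb P(\tau=i_1)\ge1/2$.

*Step 4: the contradiction.* Let $y$ be a diffuse node after $i<i_1$ rounds. For large $n$, the bound in Lemma 7.2 is at least $2an$. So, whatever the size of $\Delta(y)$,

$$
\mathbb E[\iota^+|Y_i=y]\ge2an\big(1-\Delta(y)/\Delta_*\big).
$$

In Lemma 6.3 we have $6J\le an/2$ for large $n$, and $(4Jp)^2\log s\le an/2$ by the choice of $p$. Since $48\log9<106$ and $2a/\Delta_*\le\sqrt R\le i_1$, it follows that

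$$
\mathbb E[\iota|Y_i=y]\ge an-107\,i_1n\,\Delta(y).
$$

We sum this inequality over $i_0\le i<\tau$. As $\Delta\ge0$, the expected sum of the terms $\Delta(Y_i)$ is bounded by (16). Using $i_0\le i_1/2$, Step 3 and (17), we get

$$
\mathbb EI(Y_\tau)\ge(0.25-0.107-0.04)\,ani_1\ge0.1\,anR_0=2\Phi.
$$

This contradicts (15) for large $R$. □

## 8 Conclusions

For two stages, scenario reduction can be solved within a constant factor in polynomial time. For the nested distance under (S1) or (S2), no such guarantee holds uniformly in the horizon unless $\mathrm P=\mathrm{NP}$. Relative to trees with given branching numbers, a constant factor $C>2$ costs $T^{\Theta(T)}$ times more scenarios, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A forward construction attains this order when it samples around the centers chosen by scenario reduction.

The lower bounds are asymptotic, and their constants are very small. They concern the nested distance. They do not apply to the $L_r$-distance alone, to fans as inputs, or to the optimal value of one particular program (1). Three questions remain open:

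- What is the exact approximation ratio under prescribed branching?
- Does Theorem 3.2 extend to a comparison with all trees that have $K$ scenarios?
- Can the program-dependent filtration distance of [8,10] be exploited to avoid the overhead?
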